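\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eos}{\mathtt{eos}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\Qfull}{\Qcal_{\mathrm{full}}}
\newcommand{\PL}{\Pcal_{\,\bar\ell<L}}
\newcommand{\Pfin}{\Pcal_{\,\bar\ell<\infty}}

\title{A Short Proof of the Hardness of Estimating\\ Cross-Entropy Risk for Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A pretrained language model is commonly scored by an estimate of its per-token cross-entropy risk, although that risk can be infinite. Lin (2026) proved that every estimator of the risk is inconsistent on a dense set of pairs $(p,q)$ of a data distribution and a model, even if models have full support and expected text length stays below a fixed bound. We give a short, self-contained proof of the full theorem. {\em Method}: perturb a given pair so that infinitely many texts each contribute at least $1$ to the expected loss, and then condition $p$ on a set that keeps those texts too sparsely for the estimator to notice. {\em By-product}: the risk of a fixed full-support model can be consistently estimated exactly when its log loss grows at most linearly in text length. {\em Lesson}: the hardness comes down to that of telling a finite support from an infinite one.
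\end{abstract}

% =====================================================================
\section{Introduction}\label{sec-intro}

Held-out log loss per token is the standard figure of merit for a pretrained language model, and it is read as an estimate of the model's cross-entropy risk. When the risk is infinite and the model gives every text positive probability, this estimate is always finite, hence always infinitely wrong. One might hope for a better estimator, one that recognizes such cases and reports $\infty$. The main theorem of Lin (2026) says that there is none. Arbitrarily close to any pair of a data distribution and a model lies a pair at which a given estimator is inconsistent.

Our aim is to prove that theorem with as little apparatus as possible. Lin's argument moves through a closed set of data distributions, crossing back and forth between finite and infinite risk, and extracts a limit. We fix one distribution $p$ and vary only the {\em set of texts on which it is conditioned}. A first finite set of texts takes care of both the distance to $p$ and the bound on expected length, once and for all. We then add texts one at a time. Each adds a fixed amount to the expected loss, but is too rare to matter at the sample sizes considered so far. Either the estimator fails at a finite stage, or it fails on the union.

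The paper offers the following, in this order:
\begin{itemize}\setlength{\itemsep}{0pt}
\item a proof of Lin's theorem from two short lemmas, which use only conditional probability and the fact that the tails of a convergent series tend to zero (Section~\ref{sec-hard});
\item an exact description of the full-support models whose risk can be consistently estimated, obtained by reusing one of the lemmas (Section~\ref{sec-models}).
\end{itemize}
Section~\ref{sec-related} says which ideas are borrowed, Section~\ref{sec-setting} fixes definitions, and Section~\ref{sec-discussion} compares the proofs. The two lemmas are proved in Appendix~\ref{app-hard}.

% =====================================================================
\section{Related Work}\label{sec-related}

\paragraph{Earlier proofs.}
The framework and Theorem~\ref{thm-main} are due to Lin (2026). So are two ideas that we keep: a consistent estimator must decide whether the risk is finite, and a model can be made troublesome by lowering its tail. We know of two earlier proofs, both in that paper. Each first shows that models with at least quadratic log loss, called {\em laconic}, are dense, and that for such models finite and infinite risk are both dense in suitable closed sets of data distributions. One proof then runs a nested-ball argument. The other appeals to the Baire category theorem and to the topological characterization of testability by Genin and Kelly (2017); for recent developments of that characterization, see Boeken et al.\ (2026).

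\paragraph{Testing finiteness.}
The closest precedent for our second lemma is Delattre and Rosenbaum (2012, Theorem~1), who show that no test can consistently decide whether a distribution on the integers has finite support. They add one atom at a time and condition on the sample's missing all later atoms, and we use the same device. They choose the {\em masses} of the atoms in response to the test. Here the masses determine the model, and the model is an input to the estimator, so that order of choices would be circular. We therefore fix the masses beforehand and choose {\em which atoms to keep}. Devroye and Lugosi (2002) give related impossibility results for properties of densities, such as square integrability.

\paragraph{Diagonal arguments.}
Waiting for a procedure to commit itself and then enlarging the target is the pattern of Gold's (1967) proof that all finite languages together with an infinite one cannot be identified from positive data. Analysts know a similar pattern as the gliding hump. We claim no novelty for it. Our contribution is the reduction that lets this simple pattern deliver the whole of Lin's theorem. No result cited in this section is assumed below.

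% =====================================================================
\section{Setting}\label{sec-setting}

We follow the definitions of Lin (2026). A finite vocabulary consists of an end token $\eos$ and at least one ordinary token. A {\em text} $x$ is a finite string of ordinary tokens with $\eos$ appended, and its length $|x|$ counts $\eos$. The set $\X$ of texts is countably infinite, with finitely many texts of each length. Both $\Pcal$, the {\em data distributions}, and $\Qcal$, the {\em models}, denote the set of all probability distributions on $\X$. The models that are positive at every text form the class $\Qfull$.

\paragraph{The per-token risk.}
Write $\bar\ell(p) := \sum_x p(x)|x|$ for expected length, and let $\PL := \{p\in\Pcal : \bar\ell(p)<L\}$; the class $\Pfin$ is defined likewise. Write $\lambda_q(x) := -\log q(x) \geq 0$ for log loss. A {\em state} is a pair $(p,q)\in\Pfin\times\Qcal$, and its {\em risk} is
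\[
R(p,q) \;:=\; \frac{\sum_x p(x)\,\lambda_q(x)}{\bar\ell(p)} \;\in\; [0,\infty],
\]
with $0\cdot\infty := 0$. The distance between states $(p,q)$ and $(p',q')$ is $\dTV(p,p')+\dTV(q,q')$, where $\dTV(p,p') := \sup_{A\subseteq\X}|p(A)-p'(A)|$.

\paragraph{Estimators and error.}
An {\em estimator} $\hat R$ consists of arbitrary maps $\hat R_n:\X^n\times\Qcal\to[0,\infty]$, one for each $n\geq1$. It sees the whole model, together with a sample $Y=(Y^{(1)},\ldots,Y^{(n)})$ drawn i.i.d.\ from $p$, whose law we denote by $\PP_{p,n}$. We set $\Error(u,v):=|u-v|$ for finite $u$ and $v$. The error is $\infty$ if just one argument is infinite, and $0$ if both are.

\begin{definition}
An estimator $\hat R$ is \textbf{consistent at} $(p,q)$ iff
\[
\PP_{p,n}\Big(\Error\big(\hat R_n(Y;q),R(p,q)\big)<\epsilon\Big)\to1 \quad\text{for every }\epsilon>0.
\]
On a set of states, it is \textbf{pointwise consistent} iff it is consistent at each of them, and \textbf{densely inconsistent} iff those at which it is not consistent are dense in the set.
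\end{definition}

An error below $1$ requires the estimate and the risk to be both finite or both infinite. So consistency at $(p,q)$ implies
\begin{equation}\label{eq-decide}
\PP_{p,n}\big(\hat R_n(Y;q)<\infty\big)\;\to\;
\begin{cases}1&\text{if }R(p,q)<\infty,\\ 0&\text{if }R(p,q)=\infty.\end{cases}
\end{equation}

\paragraph{Conditioning.}
If $p(S)>0$, let $p_S := p(\,\cdot\mid S)$. It equals $p/p(S)\geq p$ on $S$ and vanishes elsewhere, so
\begin{equation}\label{eq-cond}
\dTV(p,p_S)=1-p(S), \qquad \bar\ell(p_S)\leq\bar\ell(p)/p(S).
\end{equation}

% =====================================================================
\section{Hardness}\label{sec-hard}

Throughout, $L>1$ is a fixed real number.

\begin{theorem}[Dense Inconsistency; Lin, 2026, Theorem~1]\label{thm-main}
For every estimator $\hat R$:\\
$(a)$ $\hat R$ is pointwise consistent neither on $\Pfin\times\Qcal$ nor on its subset $\PL\times\Qfull$;\\
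$(b)$ $\hat R$ is densely inconsistent on $\PL\times\Qfull$.
\end{theorem}

The proof rests on one notion. Call a text $x$ \textbf{costly} at the state $(p,q)$ if it alone contributes at least $1$ to the expected loss:
\[
p(x)\,\lambda_q(x)\;\geq\;1.
\]
There are two ingredients. The first does not involve the estimator.

\begin{lemma}[Costly Tails]\label{lem-costly}
The states with infinitely many costly texts are dense in $\PL\times\Qfull$.
\end{lemma}

The reason is that any text with $p(x)>0$ becomes costly when $q(x)$ is multiplied by $e^{-1/p(x)}$. Doing this only to long texts barely moves $q$.

The second ingredient finds a failure next to any such state, without changing the model.

\begin{lemma}[Thinning]\label{lem-thinning}
Suppose that $(p,q)\in\PL\times\Qfull$ has infinitely many costly texts. For every estimator $\hat R$ and every $\epsilon>0$, there is a set $S$ of texts such that $p_S\in\PL$, $\dTV(p,p_S)<\epsilon$, and $\hat R$ is not consistent at $(p_S,q)$.
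\end{lemma}

Here the risk is finite when $S$ is finite, and infinite when $S$ contains infinitely many costly texts, {\em however sparsely they are chosen}. So we can wait until the estimator reports a finite value, add a costly text too rare to disturb that report, and repeat.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take any state of $\PL\times\Qfull$ and any $\epsilon>0$. Within $\epsilon$ of it, Lemma~\ref{lem-costly} gives a state with infinitely many costly texts. Within $\epsilon$ of that one, Lemma~\ref{lem-thinning} gives a state of $\PL\times\Qfull$ at which $\hat R$ is not consistent. This is $(b)$. Part $(a)$ follows because the space is nonempty: the point mass at the text $(\eos)$ has expected length $1<L$, and a countable set carries a full-support distribution.
\end{proof}

Lin also states the theorem for the per-text risk, for the weak bound $\bar\ell\leq L$, and for randomized estimators. Appendix~\ref{app-variants} obtains these versions from the same proof.

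% =====================================================================
\section{Restricting the Model Class}\label{sec-models}

Lin shows that estimation is impossible for laconic models, and possible for models whose next-token probabilities are bounded away from zero. Because Lemma~\ref{lem-thinning} holds the model fixed, it also settles every full-support model in between. Let
\[
\kappa(q)\;:=\;\sup_{x\in\X}\ \lambda_q(x)/|x|
\]
be the supremum of the model's per-token loss over texts. The {\em holdout estimator} is $\sum_{i\leq n}\lambda_q(Y^{(i)})\big/\sum_{i\leq n}|Y^{(i)}|$.

\begin{theorem}[Linear Growth Is the Dividing Line]\label{thm-line}
Let $q\in\Qfull$.\\
$(a)$ If $\kappa(q)<\infty$, the holdout estimator is pointwise consistent on $\Pfin\times\{q\}$.\\
$(b)$ If $\kappa(q)=\infty$, every estimator is densely inconsistent on $\PL\times\{q\}$.
\end{theorem}

Part $(a)$ is the law-of-large-numbers argument of Lin (2026, Proposition~2). For part $(b)$, unbounded per-token loss lets us create infinitely many costly texts by moving $p$ alone (Appendix~\ref{app-models}).

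For example, take one ordinary token, so that a text is determined by its length $\ell$, and let $q(\ell)\propto1/\ell!$. The log loss grows like $\ell\log\ell$. This model is not laconic, yet its risk cannot be consistently estimated.

% =====================================================================
\section{Discussion}\label{sec-discussion}

Three choices account for the simplification.

First, the model's tail is fitted to the data distribution. Infinite risk then comes from the series $1+1+\cdots$. There is no need to count texts by length or to calibrate a heavy tail, through Bertrand series, against a quadratic loss.

Second, every candidate for failure is a conditional of one distribution. The final candidate is specified by a union of sets and obeys the length bound by~\eqref{eq-cond}, just as the others do. This removes the lower semicontinuity of expected length, the passage to a closed class $\{\bar\ell\leq c\}$ with its boundary case, and the appeal to completeness or to Baire's theorem. Conditioning also replaces the coupling bound for samples.

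Third, the construction is one-sided. Every finite stage has finite risk, so there is no alternation between the two answers, and no need to prove first that each is dense.

{\em Lesson}: near every state there is a family of states in which deciding whether the risk is finite amounts to deciding whether a set of texts is finite. By Theorem~\ref{thm-line}, no ingenuity in the estimator gets around this. For a fixed full-support model, if any estimator is pointwise consistent over $\PL$, then holdout already is.

\section*{AI Use Statement}

This paper, including its proofs, was written by an AI system (Claude, by Anthropic). The proofs have not been checked by a proof assistant.

\section*{References}

\begin{description}\setlength{\itemsep}{0.15em}

\item Boeken, P., E. Skapinakis, K. Genin, and J. M. Mooij (2026). ``Topological criteria for hypothesis testing with finite-precision measurements.'' arXiv:2601.13946.

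\item Delattre, S., and M. Rosenbaum (2012). ``Testing the finiteness of the support of a distribution: a statistical look at Tsirelson's equation.'' {\em Electronic Communications in Probability} 17, no.~25, 1--7. arXiv:1202.5638.

\item Devroye, L., and G. Lugosi (2002). ``Almost sure classification of densities.'' {\em Journal of Nonparametric Statistics} 14(6), 675--698. Circulated earlier as ``Almost sure testability of classes of densities.''

\item Genin, K., and K. T. Kelly (2017). ``The topology of statistical verifiability.'' In {\em Proceedings of TARK 2017}, Electronic Proceedings in Theoretical Computer Science 251, 236--250.

\item Gold, E. M. (1967). ``Language identification in the limit.'' {\em Information and Control} 10(5), 447--474.

\item Lin, H. (2026). ``The hardness of estimating cross-entropy risk for language models.'' arXiv preprint, August 2026.

\end{description}

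% =====================================================================
\appendix

\section{Proofs for Section~\ref{sec-hard}}\label{app-hard}

\subsection{Costly Tails}

\begin{proof}[Proof of Lemma~\ref{lem-costly}]
We make the data distribution charge a sequence of texts, and then lower the model along that sequence.

Let $(p^\circ,q^\circ)\in\PL\times\Qfull$, and take any $\delta\in(0,1)$ with $\bar\ell(p^\circ)+2\delta<L$. For each $k\geq1$, fix a text $z_k$ of length $k$. The distribution $w(z_k):=2^{-k}$ has expected length $2$, so
\[
p\;:=\;(1-\delta)\,p^\circ+\delta\,w
\]
lies in $\PL$, is within $\delta$ of $p^\circ$, and is positive at every $z_k$.

Choose $K\geq2$ with $\sum_{k\geq K}q^\circ(z_k)<\delta$. Obtain $q$ from $q^\circ$ by setting
\[
q(z_k)\;:=\;q^\circ(z_k)\,e^{-1/p(z_k)}\qquad(k\geq K)
\]
and giving the removed mass to $z_1$. Then $q\in\Qfull$ and $\dTV(q^\circ,q)<\delta$. For $k\geq K$ we have $\lambda_q(z_k)\geq1/p(z_k)$, so $z_k$ is costly at $(p,q)$. This state is within $2\delta$ of $(p^\circ,q^\circ)$, and $\delta$ can be arbitrarily small.
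\end{proof}

\subsection{Thinning}

\begin{proof}[Proof of Lemma~\ref{lem-thinning}]
We start from a finite set that carries most of $p$ and add costly texts one by one.

Choose a finite set $F_0$ of texts with $p(F_0)>\max\{1-\epsilon,\ \bar\ell(p)/L\}$. By~\eqref{eq-cond}, every $S\supseteq F_0$ has $p_S\in\PL$ and $\dTV(p,p_S)<\epsilon$. Suppose that $\hat R$ is consistent at $(p_S,q)$ for all these $S$, and write
\[
a_n(S)\;:=\;\PP_{p_S,n}\big(\hat R_n(Y;q)<\infty\big).
\]

\emph{Adding a text.} Let a finite $F_j\supseteq F_0$ be given. Since $q$ has full support, $R(p_{F_j},q)$ is finite. So, by~\eqref{eq-decide}, there is $n_j>j$ with $a_{n_j}(F_j)>1/2$. Choose a costly text $x_j$, longer than every text in $F_j$, and so long that the tail mass $t_j:=p\{x:|x|\geq|x_j|\}$ satisfies
\[
\left(\frac{p(F_j)}{p(F_j)+t_j}\right)^{n_j}>\frac12.
\]
This is possible because there are arbitrarily long costly texts and the tail mass tends to $0$. Put $F_{j+1}:=F_j\cup\{x_j\}$.

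\emph{The union.} Let $S:=\bigcup_jF_j$. The texts of $S\setminus F_j=\{x_j,x_{j+1},\ldots\}$ have length at least $|x_j|$, so $p(S)\leq p(F_j)+t_j$. Hence a sample of size $n_j$ from $p_S$ lies entirely in $F_j$ with probability $(p(F_j)/p(S))^{n_j}>1/2$. Given that event, it is an i.i.d.\ sample from $p_{F_j}$. Therefore
\begin{equation}\label{eq-stuck}
a_{n_j}(S)\;\geq\;\tfrac12\,a_{n_j}(F_j)\;>\;\tfrac14\qquad\text{for every }j.
\end{equation}
But $S$ contains the infinitely many texts $x_j$, and $p_S(x_j)\lambda_q(x_j)\geq p(x_j)\lambda_q(x_j)\geq1$ for each. So $R(p_S,q)=\infty$, and~\eqref{eq-decide} gives $a_n(S)\to0$. Since $n_j\to\infty$, this contradicts~\eqref{eq-stuck}.
\end{proof}

% =====================================================================
\section{Proofs for Section~\ref{sec-models}}\label{app-models}

\begin{proof}[Proof of Theorem~\ref{thm-line}]
$(a)$ For $p\in\Pfin$, the expected loss is at most $\kappa(q)\,\bar\ell(p)<\infty$. By the strong law of large numbers, the sample averages of loss and of length converge almost surely to their finite expectations, the second of which is at least $1$. Their ratio is the holdout estimate, which thus converges almost surely, and so in probability, to the finite number $R(p,q)$.

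$(b)$ By Lemma~\ref{lem-thinning}, it suffices to approximate any $p^\circ\in\PL$ by some $p\in\PL$ such that $(p,q)$ has infinitely many costly texts. The ratio $\lambda_q(x)/|x|$ is finite at each text but unbounded, so there are distinct texts $z_1,z_2,\ldots$ with $\lambda_q(z_k)\geq4^k|z_k|$. Let $w$ place mass $2^{-k}/|z_k|$ on each $z_k$, and add whatever mass remains to the text $(\eos)$. Then $\bar\ell(w)\leq2$. For all small $\delta>0$, the mixture $p:=(1-\delta)\,p^\circ+\delta\,w$ lies in $\PL$ and is within $\delta$ of $p^\circ$. Finally, $p(z_k)\,\lambda_q(z_k)\geq\delta\,2^k$, so $z_k$ is costly for all large $k$.
\end{proof}

% =====================================================================
\section{Per-Text Normalization and Other Variants}\label{app-variants}

\paragraph{The per-text risk.}
Theorem~\ref{thm-main} holds for $R'(p,q):=\sum_xp(x)\lambda_q(x)/|x|$ as well. Call $x$ costly if $p(x)\lambda_q(x)/|x|\geq1$, and use the factor $e^{-k/p(z_k)}$ in the proof of Lemma~\ref{lem-costly}. The proof of Lemma~\ref{lem-thinning} needs only that the risk at $(p_S,q)$ be finite for finite $S$, and infinite when $S$ contains infinitely many costly texts. Both remain true.

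\paragraph{The weak length bound.}
If $\bar\ell(p)\leq L$, then mixing in the point mass at $(\eos)$ with weight $\delta\in(0,1)$ gives expected length at most $(1-\delta)L+\delta<L$. So $\PL$ is dense in $\{p:\bar\ell(p)\leq L\}$, and the failures found in Theorem~\ref{thm-main} are dense in $\{p:\bar\ell(p)\leq L\}\times\Qfull$ too.

\paragraph{Other inputs to the estimator.}
If the estimator uses a random seed independent of the sample, let the probabilities in~\eqref{eq-decide} and in $a_n(S)$ cover the seed too. Conditioning on the sample's lying in $F_j$ changes neither the law of the seed nor its independence, so~\eqref{eq-stuck} still holds. And since Lemma~\ref{lem-thinning} never changes $q$, the estimator may be given any fixed representation of $q$ in place of $q$ itself.

\end{document}
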